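# Nonnegative and Exactly Unbiased Microdata for Establishments with a Public Minimum Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical agencies want protected microdata that are nonnegative, unbiased, and as accurate as noisy tables. The first two goals conflict when zeros must be protected. We show that if every value has a public positive lower bound, all three goals can be met at a cost that does not depend on the number of records.

We work under Gaussian Establishment DP. For the square root neighbor function, any privacy budget $\mu$, any $\varepsilon>0$ and any $k$ group-by queries, we construct nonnegative integer microdata whose expectation is exactly the confidential dataset. A group that is allotted budget $\mu_g$ has variance at most $((1+\varepsilon)\Delta_g^2+M)/\mu_g^2$, where $\Delta_g$ is the uncertainty width of its largest establishment. The constant $M$ depends on $k$, $\varepsilon$, the lower bound and the privacy parameters, but not on the size of the dataset or of any group. As $\mu\to0$, the best possible $M$ is $\exp((1+o(1))\beta^2/\mu^2)$, where $e^\beta$ is the largest ratio between neighboring values.

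The results extend to every Gaussian matrix mechanism on person-level histograms with positive counts. The mechanisms are continuous-time martingales, and their privacy follows from a dimension-free curvature bound. We do not analyze their numerical discretization.

## 1 Introduction

Business statistics are published as large systems of overlapping tables, and agencies are regularly asked for more. A convenient way to serve these requests is to create one protected record per establishment and tabulate everything from those records. Such *microdata* should be (1) **nonnegative**, (2) **unbiased**, so that small errors do not accumulate into a systematic shift, and (3) **accurate**, so that a total over many establishments does not collect the noise of each one.

Webb et al. [25] introduced Gaussian Establishment DP (gedp), which protects each value within an uncertainty interval that widens with the value. They build microdata by weighted least squares. Their fit can be negative, and it is biased because its weights are estimated from the noisy answers. They leave the effect of nonnegativity constraints for further study.

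Experience with person-level data is discouraging here. Enforcing nonnegativity creates bias [19, 26]. It also forces an *uncertainty principle*, under which the error of some query must grow with the number of cells [1]. However, the known hard datasets consist mostly of empty cells. In establishment data, the list of units is public, which suggests studying values with a public minimum $b>0$. Ordinary noise still makes a constant fraction of the smallest values negative, so the difficulty does not simply disappear. We show that it can be overcome in every dimension, and we determine its price.

Our contributions are:

- For every neighbor function and every set of linear measurement queries, we construct positive, exactly unbiased microdata. They are at least as accurate as an oracle that scales noise to the true uncertainty widths and knows the true least squares weights. The privacy parameter increases by an explicit additive term (Theorem 6.4).
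- If relative uncertainty tends to zero for large establishments, as it does for the square root, the privacy parameter need not increase. Instead, each oracle measurement variance is multiplied by $1+\varepsilon$ and increased by a constant $M$ (Theorem 6.5).
- For power neighbor functions, the optimal $M$ is $\exp((1+o(1))\beta^2/\mu^2)$ as $\mu\to0$. The lower bound holds for every nonnegative unbiased mechanism and needs only one total (Theorem 5.2).
- For person-level histograms with all counts at least 1, every $\mu$-GDP Gaussian matrix mechanism has a positive, unbiased counterpart. It has no larger variance on any linear query and satisfies $(\mu+1.23)$-GDP (Corollary 6.6).

None of these costs depends on the number of records. For nonlinear neighbor functions, they do depend on the number of measurement queries that involve a single establishment.

The paper is organized as follows. Sections 2 and 3 give background, and Section 4 discusses related work. Section 5 defines the benchmark and presents lower bounds. Section 6 presents the mechanisms, Section 7 converts their output to integers, and Section 8 concludes. Proofs are in the appendix.

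## 2 Background on Establishment Microdata

**Measurement queries.** In the Quarterly Census of Employment and Wages (QCEW), location and industry are public, while employment and wages are confidential. A curator divides the privacy budget among a few group-by sum queries. The experiments in [25] use five groupings, so each establishment belongs to five measured groups.

**Minimum size.** We assume that every confidential value is at least a public constant $b>0$. For employment, $b=1$ is appropriate when it is public which establishments have any employees. This is an additional assumption that [25] does not make. Remark 7.2 explains what remains possible without it. The *protected* values are allowed to fall below $b$.

**Attributes.** We treat one confidential attribute. Several attributes can be protected separately and combined by composition.

## 3 Notation and Background

| Symbol | Meaning |
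|---|---|
| $x\in[b,\infty)^n$ | Confidential values of $n$ establishments |
| $\psi,\gamma$ | Neighbor function and distance parameter |
| $\delta(\xi),\ r(\xi)$ | Absolute and relative uncertainty width at the value $\xi$ |
| $\beta$ | Largest log-ratio of neighboring values |
| $A,\ a_j$ | Strategy matrix and its rows |
| $\Phi,\phi$ | Standard Gaussian CDF and density |

Two distributions $P,P'$ are *$\mu$-indistinguishable* if $\Phi^{-1}(P'(O))\le\Phi^{-1}(P(O))+\mu$ for every event $O$, and the same holds with their roles exchanged.

We use three facts from Gaussian DP (GDP) [9]. Postprocessing preserves indistinguishability. The parameters of independent releases combine as the root of the sum of squares. Finally, a $\mu$-indistinguishable pair is a postprocessing of $N(0,1)$ and $N(\mu,1)$, so

$$\mathbb E_P\big[(dP'/dP)^\nu\big]\le e^{\nu(\nu-1)\mu^2/2}\qquad(\nu\ge1).\tag{1}$$

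**Definition 3.1 (gedp [25]).** A *neighbor function* $\psi$ is continuous, strictly increasing and concave, and $\psi\circ\exp$ is convex. Given $\gamma>0$, datasets $x,x'$ are *neighbors* if they differ in one coordinate $i$ and $|\psi(x_i)-\psi(x_i')|\le\gamma$. A mechanism satisfies *$\mu$-gedp* if its output distributions on neighbors are $\mu$-indistinguishable.

The two convexity conditions force the one-sided derivatives of $\psi$ to agree on $(0,\infty)$. Define

$$\delta(\xi)=\frac{\gamma}{\psi'(\xi)},\qquad r(\xi)=\frac{\delta(\xi)}{\xi},\qquad \beta=\log\frac{\psi^{-1}(\psi(b)+\gamma)}{b}.$$

The same conditions say that $\delta$ is nondecreasing and $r$ is nonincreasing. Hence $\delta$ is locally Lipschitz, and $\chi=\operatorname{ess\,sup}_{\xi\ge b}\xi\delta'(\xi)/\delta(\xi)$ lies in $[0,1]$.

We often use the coordinate $\sigma=\psi(\xi)/\gamma$ and write a dot for $d/d\sigma$. Neighboring values are joined by a *step*, which is a $\sigma$-interval of length at most 1. Since $r$ is nonincreasing,

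$$\dot\xi=\delta(\xi),\qquad \frac{d\log\xi}{d\sigma}=r(\xi),\qquad \int_{\text{step}}r\,d\sigma\le\beta .\tag{2}$$

For the square root, $\delta(\xi)=2\gamma\sqrt\xi$ and $\chi=1/2$. For $\psi=\log$, we have $r\equiv\gamma$ and $\chi=1$. The choice $\psi(\xi)=\xi$, $\gamma=1$ has $\chi=0$ and gives person-level GDP for histograms under addition or removal of a person.

## 4 Related Work

Formal privacy for establishments was studied by Haney et al. [13], Seeman et al. [21], Finley et al. [11] and Webb et al. [25]. Independent multiplicative noise [10], including the logarithmic mechanisms of [11, 25] applied to each record, gives positive unbiased microdata. However, the variance of a total then grows with the number of establishments in it. The pnc-mechanism of [25] scales noise to an upper bound on the largest member of a group. It clips values and can give negative answers.

For person-level data, the matrix mechanism [17] and hierarchical least squares [12] give unbiased estimates when no sign constraint is imposed. Nikolov and Tang [20] show that Gaussian noise is nearly optimal among unbiased mechanisms. Unbiased integer rounding for hierarchies appears in [14]. The bias caused by nonnegativity is analyzed in [19, 26], and its cost in accuracy in [1].

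Diffusion mechanisms were introduced by Balle et al. [4]. The work closest to our privacy argument is that of Chang et al. [7], who derive Rényi DP from lower bounds on Ricci curvature. The passage from curvature to a Lipschitz bound on $\Phi^{-1}$ of a probability is due to Bakry, Gentil and Ledoux [2, 3].

Our metric resembles those of Dikin walks [15, 18]. Its analysis uses leverage scores as in Vaidya [23], and the curvature of Hessian metrics was computed by Kolesnikov [16]. Hiding a data-dependent noise scale behind a lognormal factor follows Bun and Steinke [6]. Our technical contribution is a martingale that combines these ingredients with a curvature bound independent of the queries, together with a barrier that attains the optimal exponent.

## 5 Limits on Unbiased Microdata

A mechanism with output $\widehat x\in\mathbb R^n$ is *unbiased* if $\mathbb E\,\widehat x=x$ for every dataset $x$. Every linear tabulation of $\widehat x$ is then unbiased.

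**Definition 5.1 (Strategy and oracle variance).** A *strategy with budget $\mu>0$* is a public matrix $A\in\mathbb R^{m\times n}$ with nonzero rows $a_j$ and with columns of Euclidean norm at most $\mu$. Let $k$ bound the number of nonzero entries in a column, and put $k_\psi=4\chi^2k$. Define

$$\Delta_j(x)=\delta\big(\max\{x_i:a_{ji}\ne0\}\big),$$

$$V_x(q;\rho,M)=\min\Big\{\sum_j w_j^2\big(\rho\,\Delta_j(x)^2+M\big):A^\top w=q\Big\},$$

where an empty minimum is $\infty$. We call $V_x(q;1,0)$ the *oracle variance* of the query $q\in\mathbb R^n$.

The oracle observes $a_j\cdot x+N(0,\Delta_j(x)^2)$ independently for each $j$. It estimates $q\cdot x$ by least squares with the true weights, and it need not be private or nonnegative.

A group $g$ measured with budget $\mu_g$ corresponds to the row $\mu_g\mathbf 1_g$. Writing $\Delta_g=\delta(\max_{i\in g}x_i)$, we get

$$V_x(\mathbf 1_g;\rho,M)\le(\rho\Delta_g^2+M)/\mu_g^2 .$$

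The constant $k_\psi$ equals $0$, $k$ and $4k$ for the linear, square root and logarithmic neighbor functions, respectively.

**Theorem 5.2 (Lower bounds).** *Consider any unbiased $\mu$-gedp mechanism on $[b,\infty)^n$.*

1. *For every dataset and group, $\operatorname{Var}(\mathbf 1_g\cdot\widehat x)\ge\Delta_g^2/(e^{\mu^2}-1)$.*
2. *Suppose also that $\widehat x\ge0$, that $\mu^2\le\beta$, and that $R=e^{\beta^2/(2\mu^2)}\ge2$. If $g$ consists of $\lfloor R/2\rfloor$ establishments of size $b$, then*
$$\operatorname{Var}(\mathbf 1_g\cdot\widehat x)\ge b^2\big(\tfrac14e^{\beta^2/\mu^2}-1\big).$$

Part 1 is the Hammersley–Chapman–Robbins argument, used as in [20]. For a single group-by query, it shows that the oracle is optimal up to the factor $(e^{\mu^2}-1)/\mu^2$, which tends to 1 as $\mu\to0$.

Part 2 is the price of nonnegativity. Apply it to the strategy with the single row $\mu\mathbf 1_g$. For fixed $\rho$, a guarantee $V_x(q;\rho,M)$ that holds for all $n$ must then have $\log M\ge(1-o(1))\beta^2/\mu^2$.

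**Remark 5.3.** Some restriction on zeros is necessary. If $x_i=0$, a nonnegative unbiased $\widehat x_i$ is zero almost surely. Privacy then forces it to be zero on every neighbor, including one with $x_i'>0$.

**Remark 5.4.** Even with $b>0$, no postprocessing of $Ax+N(0,I)$ is both nonnegative and unbiased. Unbiasedness requires $A$ to have full column rank. The least squares estimate is then complete and sufficient, so it is the conditional expectation of every unbiased estimate. But it has negative entries with positive probability.

## 6 Mechanisms for Nonnegative Microdata

### 6.1 The microdata diffusion

We start at the confidential data and add noise in infinitesimal amounts. Each increment has a least squares covariance whose weights are fixed before the increment is drawn, so it creates no bias. A *barrier* increases the weight of a coordinate that approaches zero, which slows that coordinate down. The measurement variances are confidential, so they also move randomly.

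Given $\kappa,S>0$ and $c\ge0$, define the barrier $s:(0,\infty)\to(0,\infty)$ by

$$s'(z)^2=\kappa^2+c\log\big(1+S^2/s(z)^2\big),\qquad s'>0,\qquad s(0+)=0.\tag{3}$$

For $c=0$, this is simply $s(z)=\kappa z$.

**Definition 6.1 (Microdata diffusion).** Fix a strategy $A$ with budget $\mu$, a barrier $s$, and constants $\eta>0$ and $v\ge0$, with $v>0$ if $c>0$. For $z\in(0,\infty)^n$ and $y\in(0,\infty)^m$, let

$$J(z,y)=\sum_{j}\frac{a_ja_j^\top}{y_j+v}+\operatorname{diag}\big(s(z_i)^{-2}\big).$$

Starting from $(Z_0,Y_0)=(z,y)$, run

$$dZ_t=J(Z_t,Y_t)^{-1/2}\,dB_t,\qquad dY_{j,t}=\eta\,Y_{j,t}\,dB'_{j,t},$$

where $B,B'$ are independent standard Brownian motions. The output is $Z_1$.

**Theorem 6.2 (Privacy).** *Let*

$$K=\max\Big\{\eta^2,\ \tfrac32\kappa^2+c+\frac{6c\mu^2S^2}{v}\Big\},$$

*where the fraction is omitted if $c=0$. The diffusion exists for all time and stays positive. Suppose two starting states are joined by a Lipschitz path of length at most $\mathcal L$ in the metric*

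$$dz^\top J(z,y)\,dz+\eta^{-2}\sum_j(d\log y_j)^2.\tag{4}$$

*Then the two output distributions are $\sqrt{1+K}\,\mathcal L$-indistinguishable.*

The important feature is that $K$ does not depend on $n$, on $m$, or on how the queries overlap.

**Theorem 6.3 (Accuracy).** *The output satisfies $\mathbb EZ_1=z$. Whenever $A^\top w=q$,*
$$\operatorname{Var}(q\cdot Z_1)\le\sum_jw_j^2(y_j+v).$$

### 6.2 Microdata with no loss of accuracy

The first mechanism uses the linear barrier and starts at $z=x$ and $y_j=\Delta_j(x)^2$.

**Theorem 6.4.** *For every neighbor function, every $b>0$, and every strategy with budget $\mu$, there is an unbiased mechanism on $[b,\infty)^n$ with positive output such that*

$$\operatorname{Var}(q\cdot\widehat x)\le V_x(q;1,0)\quad\text{for all }x\text{ and }q.$$

*It satisfies $(\mu+D)$-gedp, where $D=r(b)\sqrt{3/2+k_\psi}$.*

The bound covers custom tabulations as well as measured ones. If $\mu>D$, we can first multiply $A$ by $1-D/\mu$. This gives $\mu$-gedp with at most $(1-D/\mu)^{-2}$ times the oracle variance.

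### 6.3 Microdata with no loss of privacy

When $\mu\le D$, the smallest establishments need noise that is large relative to their values. A linear barrier cannot supply this without making $K$ too large. The barrier (3) can, because it becomes arbitrarily steep near zero while $ss''$ stays bounded.

The second mechanism splits each value into a bounded part and a part whose logarithm changes slowly. It protects the first with the steep barrier, protects the second with a linear barrier, and adds the results.

**Theorem 6.5 (Main theorem).** *Suppose that $b>0$ and that $r(\xi)\to0$ as $\xi\to\infty$. For all $\mu,\varepsilon>0$, there is a finite $M=M(\psi,\gamma,b,k_\psi,\mu,\varepsilon)$ with the following property. For every $n$ and every strategy with budget $\mu$ and at most $k$ nonzero entries per column, there is an unbiased $\mu$-gedp mechanism on $[b,\infty)^n$ with positive output such that*

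$$\operatorname{Var}(q\cdot\widehat x)\le V_x(q;1+\varepsilon,M)\quad\text{for all }x\text{ and }q.$$

*If $\psi(\xi)=\xi^p$ with $0<p\le1$, then for all $\mu\le\mu_0(p,\gamma,b,k_\psi,\varepsilon)$ one can take*

$$M=\exp\big((1+\varepsilon)\beta^2/\mu^2\big).$$

Together with Theorem 5.2, this identifies the optimal exponent. For the square root, every measured group satisfies

$$\operatorname{Var}(\mathbf 1_g\cdot\widehat x)\le\frac{4(1+\varepsilon)\gamma^2\max_{i\in g}x_i+M}{\mu_g^2}.$$

In comparison, the variance of the square root mechanism of [25] has the group total in place of the maximum. That of the pnc-mechanism has an upper confidence bound on the maximum, which grows with $n$.

For linear $\psi$ we have $k_\psi=0$, so there is no restriction on the overlap of the queries.

**Corollary 6.6.** *Consider histograms with all counts at least 1, and any $\mu$-GDP matrix mechanism that fits least squares to $Ax+N(0,I)$. There are positive unbiased mechanisms with each of the following guarantees:*

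1. *$(\mu+\sqrt{3/2})$-GDP, with no larger variance on any estimable linear query.*
2. *$\mu$-GDP, with variance larger by a factor of at most $\exp((1+o(1))(\log2)^2/\mu^2)$ as $\mu\to0$, uniformly in $n$ and $A$. This exponent is optimal in the worst case over $n$ and $A$.*

## 7 Postprocessing into Integer Microdata

Rounding each coordinate independently would again make variances grow with group size. The Gram–Schmidt walk [5] avoids this.

**Theorem 7.1.** *Given a strategy with budget $\mu$, any nonnegative unbiased output with variances at most $V_x(q;\rho,M)$ can be postprocessed into a nonnegative, integer-valued, unbiased output with variances at most $V_x(q;\rho,M+10\mu^2)$.*

**Remark 7.2 (Protected zeros).** Suppose that $\psi(0)$ is finite and the domain is $[0,\infty)^n$. By concavity, adding 1 to every value maps neighbors to neighbors. We can therefore run either mechanism on $x+\mathbf 1$ with $b=1$, round, and subtract $\mathbf 1$. This gives exactly unbiased integer data with no entry below $-1$, and the variance bounds hold with $\Delta_j(x+\mathbf 1)$.

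## 8 Conclusions and Future Work

With a public minimum size, nonnegativity and exact unbiasedness have a price that is independent of the number of establishments. For power neighbor functions, we determined the leading exponent of that price as $\mu\to0$.

Several questions remain. Our guarantees concern the exact diffusion, so deployment needs a discretization with certified error. The constants also need improvement. For the square root with $\gamma=0.5$, $b=1$ and five groupings, $D\approx2.55$, and we have not optimized the lower-order factors in $M$. Finally, Theorem 6.5 excludes $\psi=\log$, for which our results cover only budgets $\mu>D$.

## A Proofs from Section 5

**Proof of Theorem 5.2.** For Part 1, raise the largest value in $g$ by a full step. By (2), the total rises by at least $\Delta_g$. Let $H$ be the likelihood ratio of the new output distribution to the old one. Unbiasedness, Cauchy–Schwarz and (1) give

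$$\Delta_g^2\le\operatorname{Cov}(\mathbf 1_g\cdot\widehat x,H)^2\le(e^{\mu^2}-1)\operatorname{Var}(\mathbf 1_g\cdot\widehat x).$$

For Part 2, fix $i\in g$ and raise $x_i$ from $b$ to $be^\beta$. Again let $H$ be the likelihood ratio. Put $\nu=1+\beta/\mu^2\ge2$. Since $\widehat x_i\ge0$, Hölder's inequality gives

$$be^\beta=\mathbb E[\widehat x_iH]\le(\mathbb E\widehat x_i)^{1-2/\nu}\,(\mathbb E\widehat x_i^2)^{1/\nu}\,(\mathbb EH^\nu)^{1/\nu}.$$

Using $\mathbb E\widehat x_i=b$ and (1), we get

$$\mathbb E\widehat x_i^2\ge b^2e^{\nu\beta-\nu(\nu-1)\mu^2/2}=b^2e^{\nu\beta/2}\ge b^2R.$$

Nonnegativity also gives $(\sum_{i\in g}\widehat x_i)^2\ge\sum_{i\in g}\widehat x_i^2$. Hence the variance of the total is at least $b^2|g|(R-|g|)\ge b^2(R^2/4-1)$. ∎

## B Proofs from Section 6

### B.1 The barrier

**Lemma B.1.** *The barrier is smooth and concave, and $-c\le ss''\le0$. The integral $\int dz/s(z)$ diverges at both $0$ and $\infty$. If $c,\alpha,U>0$ and $S=\alpha Ue^{\alpha^2/(2c)}$, then $s(z)\ge\alpha z$ for all $z\le U$.*

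**Proof.** The function $s$ is the inverse of

$$u\mapsto\int_0^u\big(\kappa^2+c\log(1+S^2/t^2)\big)^{-1/2}dt,$$

which is a smooth increasing bijection of $(0,\infty)$. Differentiating (3) gives $ss''=-cS^2/(S^2+s^2)$. Moreover,

$$\int\frac{dz}{s(z)}=\int\frac{du}{u\sqrt{\kappa^2+c\log(1+S^2/u^2)}},$$

which diverges at both ends.

The last claim is immediate if $s(z)\ge\alpha U$. Otherwise (3) gives $s'(z)\ge\alpha$, and concavity gives $s(z)\ge zs'(z)$. ∎

### B.2 From curvature to privacy

Let $G$ be a complete metric on a connected manifold, and let $L$ be $\frac12\Delta_G$ plus a smooth vector field. Put

$$\Gamma(f)=|\nabla f|_G^2,\qquad \Gamma_2(f)=L\Gamma(f)-2\langle\nabla f,\nabla Lf\rangle_G .$$

Assume that $\Gamma_2(f)\ge-K\Gamma(f)$ for all smooth $f$, where $K>0$. By Bochner's formula, this says that the Bakry–Émery Ricci curvature is at least $-K$.

We use the following standard theorem ([22] and [24, Chapter 2]; our normalization is that of [8, §2.2]). Under these assumptions, the diffusion $\Xi_t$ generated by $L$ does not explode. Let $f$ be smooth with compact support, and put $Pf=\mathbb Ef(\Xi_1)$, viewed as a function of the starting point. For every tangent vector $h$ and every continuous function $\lambda$ with $\int_0^1\lambda=1$, the *Bismut formula* holds:

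$$d(Pf)(h)=\mathbb E[f(\Xi_1)\,\mathcal N],\qquad \mathcal N=\int_0^1\lambda(t)\langle Q_th,dB_t\rangle .$$

Here $B$ is a Brownian motion in the tangent space, and $Q_t$ is adapted with $\|Q_t\|\le e^{Kt/2}$.

**Lemma B.2 (cf. [2, 3]).** *Under these assumptions, the distributions of $\Xi_1$ from two starting points at distance at most $\mathcal L$ are $\sqrt{1+K}\,\mathcal L$-indistinguishable.*

**Proof.** Take $|h|_G=1$ and $\lambda(t)=Ke^{-Kt}/(1-e^{-K})$. The quadratic variation then satisfies

$$\langle\mathcal N\rangle\le K/(1-e^{-K})\le1+K.$$

Add to $\mathcal N$ an independent standard Gaussian multiplied by $(1+K-\langle\mathcal N\rangle)^{1/2}$. The sum $\mathcal N'$ has distribution $N(0,1+K)$, because $\mathbb E\exp(\mathrm iu\mathcal N+u^2\langle\mathcal N\rangle/2)=1$ for real $u$. The addition does not change $\mathbb E[f(\Xi_1)\mathcal N]$.

Among $[0,1]$-valued variables with a given mean, the correlation with $\mathcal N'$ is maximized by the indicator of an upper tail. So for $0\le f\le1$,

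$$d(Pf)(h)\le\sqrt{1+K}\;\phi\big(\Phi^{-1}(Pf)\big).$$

Since $\mathbb E\mathcal N=0$, this also holds for $f_u=u+(1-2u)f$ with $0<u<1/2$. Thus $\Phi^{-1}(Pf_u)$ is $\sqrt{1+K}$-Lipschitz. Let $u\to0$, and then approximate the indicator of any event in $L^1$ of the sum of the two distributions. ∎

### B.3 Proof of Theorem 6.2

Use the coordinates $z_i$ and $\eta^{-1}\log y_j$. The metric (4) becomes $G=J\oplus I_m$. The generator is $L=\frac12\operatorname{tr}(G^{-1}\nabla^2)$ plus a *constant* drift, equal to $-\eta/2$ in each of the last $m$ coordinates.

The metric dominates $\operatorname{diag}(s(z_i)^{-2})\oplus I_m$, so it is complete by Lemma B.1. By Section B.2, it suffices to prove $\Gamma_2\ge-K\Gamma$. Non-explosion then includes the claim that no coordinate reaches zero.

**Step 1: a formula for $\Gamma_2$.** Fix a point and a smooth $f$. Write $G^{-1}\nabla f=(h,\tilde h)$ at that point, so that

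$$\Gamma(f)=\sum_i\frac{h_i^2}{s_i^2}+\sum_j\frac{(a_j\cdot h)^2}{y_j+v}+|\tilde h|^2.\tag{5}$$

Here $s_i,s_i',s_i''$ denote the values at $z_i$. Apply the constant linear change of $z$-coordinates given by $J^{1/2}$ at the fixed point, so that $G=I$ there.

In the new coordinates, let $\mathbf p$ and $H$ be the ordinary gradient and Hessian of $f$. Define matrices

$$N_{il}=\big((\partial_iG)\mathbf p\big)_l,\qquad W=\sum_i\mathbf p_i\,\partial_iG .$$

At the point, $\partial_i(G^{-1})=-\partial_iG$ and $L(G^{-1})=-LG+\sum_i(\partial_iG)^2$, where $L$ acts entrywise. With Frobenius norms and inner products, the product rule gives

$$L\Gamma(f)=-\mathbf p^\top(LG)\mathbf p+\|N\|^2-2\langle H,N\rangle+\|H\|^2+2\mathbf p\cdot L\mathbf p,$$

$$2\mathbf p\cdot\nabla Lf=2\mathbf p\cdot L\mathbf p-\langle H,W\rangle .$$

Subtract, and discard the square $\|H-N+W/2\|^2$. This leaves

$$\Gamma_2(f)\ge-h^\top(LJ)h+\langle N,W\rangle-\tfrac14\|W\|^2,\tag{6}$$

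where the first term is written in the original coordinates.

**Step 2: leverage scores.** Define $n+m$ vectors by

$$\mathbf f_i=J^{-1/2}e_i/s_i\quad(i\le n),\qquad \mathbf f_{n+j}=J^{-1/2}a_j/\sqrt{y_j+v}\quad(j\le m).$$

They satisfy $\sum_l\mathbf f_l\mathbf f_l^\top=I$, so their Gram matrix $\Pi$ is an orthogonal projection. With $\tau_i=\Pi_{ii}\in[0,1]$, we have $\sum_l\Pi_{il}^2=\tau_i$.

For $i\le n$, we have $(J^{-1})_{ii}=\tau_is_i^2$. Therefore

$$L\big(s(z_i)^{-2}\big)=\frac{\tau_i(3s_i'^2-s_is_i'')}{s_i^2},\qquad L\Big(\frac1{y_j+v}\Big)=\frac{\eta^2y_j^2}{(y_j+v)^3}\le\frac{\eta^2}{y_j+v}.\tag{7}$$

**Step 3: the quadratic terms.** The matrix $W$ is supported on the $z$-block, where it equals $\sum_l\zeta_l\mathbf f_l\mathbf f_l^\top$ with

$$\zeta_i=-2s_i'h_i/s_i\quad(i\le n),\qquad \zeta_{n+j}=-\eta\tilde h_j\,y_j/(y_j+v).$$

Split it as $W_1+W_2$, according to whether $l\le n$ or $l>n$. The tensor $\partial J_{il}/\partial z_j$ is symmetric in all three indices, and linear coordinate changes preserve this symmetry. So the $z$-block of $N$ is $W_1$, and

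$$\langle N,W\rangle-\tfrac14\|W\|^2=\tfrac34\|W_1\|^2+\tfrac12\langle W_1,W_2\rangle-\tfrac14\|W_2\|^2 .$$

Expand the right side using $\langle\mathbf f_i\mathbf f_i^\top,\mathbf f_l\mathbf f_l^\top\rangle=\Pi_{il}^2$. Bound the off-diagonal terms of the two norms by $|\zeta_i\zeta_l|\le(\zeta_i^2+\zeta_l^2)/2$. For $i\le n<l$, use $\frac12\zeta_i\zeta_l\ge-\frac34\zeta_i^2-\frac14\zeta_l^2$. Since $\sum_{l\ne i}\Pi_{il}^2=\tau_i-\tau_i^2$, we obtain

$$\langle N,W\rangle-\tfrac14\|W\|^2\ge\tfrac34\sum_{i\le n}\zeta_i^2\,\tau_i(2\tau_i-1)-\tfrac14\sum_{l>n}\zeta_l^2\,\tau_l.\tag{8}$$

**Step 4: conclusion.** Substituting (7) and (8) into (6) gives

$$\Gamma_2(f)\ge-\sum_i\frac{h_i^2}{s_i^2}\Big[-\tau_is_is_i''+6s_i'^2\,\tau_i(1-\tau_i)\Big]-\eta^2\Big(\sum_j\frac{(a_j\cdot h)^2}{y_j+v}+|\tilde h|^2\Big).$$

We have $-s_is_i''\le c$, $\ \tau_i(1-\tau_i)\le1/4$, and $s_i'^2\le\kappa^2+cS^2/s_i^2$. If $c>0$, we also use

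$$\tau_i\ge\frac1{s_i^2J_{ii}}\ge\frac1{1+\mu^2s_i^2/v},\qquad\text{so}\qquad 1-\tau_i\le\frac{\mu^2s_i^2}{v}.$$

Hence each bracket is at most $c+\frac32\kappa^2+6c\mu^2S^2/v$. Comparing with (5) gives $\Gamma_2\ge-K\Gamma$. ∎

### B.4 Proof of Theorem 6.3

Each coordinate $Z_i$ is a local martingale with $d\langle Z_i\rangle=(J^{-1})_{ii}\,dt\le s(Z_i)^2dt$. The concave function $s$ grows at most linearly. By localization and Gronwall's inequality, $Z$ is therefore a square-integrable martingale, and $\mathbb EZ_1=z$.

If $q=A^\top w$, Cauchy–Schwarz gives, for every $h$,

$$(q\cdot h)^2\le\Big(\sum_jw_j^2(Y_{j,t}+v)\Big)\,h^\top Jh .$$

So $q^\top J^{-1}q\le\sum_jw_j^2(Y_{j,t}+v)$. The result follows from $\operatorname{Var}(q\cdot Z_1)=\mathbb E\int_0^1q^\top J^{-1}q\,dt$ and $\mathbb EY_{j,t}=y_j$. ∎

### B.5 Proof of Theorem 6.4

Take $K=D/\mu$, $\ c=v=0$, $\ \eta^2=K$ and $\kappa^2=2K/3$. Start at $z=x$ and $y_j=\Delta_j(x)^2$. Theorem 6.3 gives unbiasedness and the variance bound.

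For privacy, move $x_i=\xi$ along a step. Every row with $a_{ji}\ne0$ has $\Delta_j\ge\delta(\xi)$. At most $k$ of the $y_j$ change, and each satisfies $|d\log y_j/d\sigma|\le2\chi r(\xi)$ almost everywhere. So the squared speed in the metric (4) is at most

$$\mu^2+\frac{r(b)^2}{\kappa^2}+\frac{k_\psi r(b)^2}{\eta^2}=\mu^2+\frac{D^2}{K}.$$

By Theorem 6.2, the squared privacy parameter is at most $(1+K)(\mu^2+D^2/K)=(\mu+D)^2$. ∎

### B.6 Proof of Theorem 6.5

**Parameters.** Choose $\theta\in(0,1/4)$ with $(1+3\theta)/(1-2\theta)^2\le1+\varepsilon/2$. Put

$$\Lambda_1=\sqrt{1+\theta},\qquad\Lambda_2=\sqrt{3+1/\theta},\qquad\rho=\frac{\Lambda_1^2}{(1-2\theta)^2},\qquad\alpha=\frac{\Lambda_2\beta}{(1-2\theta)\mu}.$$

Then $\rho\le1+\varepsilon$. Define $\omega>0$ by

$$\omega\Big(\frac{\Lambda_1(\sqrt6+\sqrt{k_\psi})}{\sqrt\theta}+\frac\mu\beta\Big)=\frac{\theta\mu}2.\tag{9}$$

Choose $T\ge b$ with $r(T)\le\omega/2$, and set

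$$F_0=\omega b/r(b),\qquad U=\max\{T,\,T^2/F_0\},\qquad S=\alpha Ue^{\theta\alpha^2/2}.$$

Finally, let $v_*$ be the largest of the four numbers

$$\frac{6\mu^2S^2}{\theta},\quad\frac{\rho\,\delta(T)^2r(b)}{\omega},\quad\frac{\Lambda_1^2\,\delta(e^\beta T)^2}{\theta^2},\quad\frac{4U^2\big(\Lambda_1\omega+\Lambda_2(r(b)+\omega)\big)^2}{\theta^2}.\tag{10}$$

**Splitting the values.** Let $F(\xi)=F_0e^{\omega(\psi(\xi)-\psi(T))/\gamma}$ and $\pi=F/(\xi+F)$. Write $\xi=\ell(\xi)+u(\xi)$, where $\ell=\pi\xi$ and $u=(1-\pi)\xi$. Both parts are positive, and

$$\dot\ell/\ell=\pi r+(1-\pi)\omega,\qquad\dot u/u=r+\pi r-\pi\omega .$$

We have $\pi r\le\omega$ everywhere. For $\xi\le T$ this holds because $\pi\le F_0/b$, and for $\xi\ge T$ because $r\le\omega/2$.

We also have $u\le U$. Indeed, $u\le\min\{\xi,\xi^2/F\}$, and $\xi^2/F$ is nonincreasing for $\xi\ge T$. It follows that

$$0\le\dot\ell/\ell\le2\omega,\qquad\dot\ell\le\delta+\omega U,\qquad|\dot u/u|\le r+\omega,\qquad|\dot u|\le U(r(b)+\omega).\tag{11}$$

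**The mechanism.** Run two independent microdata diffusions with strategy $A$, and add their outputs.

- The first has $c=v=0$, $\ \eta^2=\theta$ and $\kappa^2=2\theta/3$, so $\sqrt{1+K}=\Lambda_1$. It starts at $z_i=\ell(x_i)$ and $y_j=\rho\Delta_j(x)^2+v_*$.
- The second has $c=1/\theta$, $\ v=v_*$, $\ \eta=1$, $\ \kappa^2=2/3$, and $S$ as above. By the first entry of (10), $\sqrt{1+K}\le\Lambda_2$. It starts at $z_i=u(x_i)$ and $y_j=v_*$.

The sum is positive. By Theorem 6.3, it is unbiased and has variances at most $V_x(q;\rho,3v_*)$. We set $M=3v_*$.

**Privacy.** Move $x_i=\xi$ along a step. For each diffusion, we bound the speed of the starting state by the sum of its measurement, barrier and $y$ components.

In the first diffusion, $y_j$ changes only while $\xi$ is the largest value in row $j$. So the $y$ component is at most

$$\sqrt{k_\psi/\theta}\;\cdot r\cdot\frac{\rho\delta^2}{\rho\delta^2+v_*}\le\omega\sqrt{k_\psi/\theta}.$$

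Here we used the second entry of (10) for $\xi\le T$, and $r\le\omega$ for $\xi\ge T$. By (11), the speed for the first diffusion is at most

$$\frac{\mu\delta}{\sqrt{\rho\delta^2+v_*}}+\frac{\mu\omega U}{\sqrt{v_*}}+\frac{\omega(\sqrt6+\sqrt{k_\psi})}{\sqrt\theta}.$$

In the second diffusion, the starting value $y$ is constant, and $s(u)\ge\alpha u$ by Lemma B.1. So its speed is at most

$$\frac{r+\omega}{\alpha}+\frac{\mu U(r(b)+\omega)}{\sqrt{v_*}}.$$

By Theorem 6.2 and composition, the privacy parameter for this pair of neighbors is at most $\Lambda_1$ times the first length plus $\Lambda_2$ times the second. Using (9) and the last entry of (10), this is at most $I_1+I_2+\theta\mu$, where

$$I_1=\int_{\text{step}}\frac{\Lambda_1\mu\,\delta}{\sqrt{\rho\delta^2+v_*}}\,d\sigma,\qquad I_2=\frac{(1-2\theta)\mu}{\beta}\int_{\text{step}}r\,d\sigma .$$

Each of $I_1$ and $I_2$ is at most $(1-2\theta)\mu$, by the choice of $\rho$ and by (2). In addition, one of them is at most $\theta\mu$:

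- If the lower endpoint of the step is at least $T$, then $I_2\le\mu\omega/\beta\le\theta\mu$ by (9).
- Otherwise $\xi\le e^\beta T$ throughout the step, and the third entry of (10) gives $I_1\le\theta\mu$.

In both cases the total is at most $\mu$.

**The size of $M$.** Let $\psi(\xi)=\xi^p$, so that $r(\xi)=(\gamma/p)\xi^{-p}$. Let $\mu\to0$ with the other parameters fixed. Then $\omega=\Theta(\mu)$, and we may take $T=O(\mu^{-1/p})$. Every factor in (10) is polynomially bounded in $1/\mu$, except for

$$e^{\theta\alpha^2}=\exp\Big(\frac{1+3\theta}{(1-2\theta)^2}\cdot\frac{\beta^2}{\mu^2}\Big)\le\exp\big((1+\varepsilon/2)\beta^2/\mu^2\big).$$

Hence $M\le\exp((1+\varepsilon)\beta^2/\mu^2)$ for all sufficiently small $\mu$. ∎

### B.7 Proof of Corollary 6.6

Take $\psi(\xi)=\xi$ and $\gamma=b=1$. Then $\Delta_j=1$, $\ r(b)=1$, $\ k_\psi=0$ and $\beta=\log2$. The oracle variance is the variance of the matrix mechanism, and $V_x(q;\rho,M)=(\rho+M)V_x(q;1,0)$.

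Part 1 is Theorem 6.4. Part 2 follows from Theorem 6.5, since $\varepsilon$ is arbitrary. Optimality follows from Part 2 of Theorem 5.2, whose proof only changes a count from 1 to 2. ∎

## C Proofs from Section 7

**Proof of Theorem 7.1.** The Gram–Schmidt walk [5, Theorem 1.3 and §2] takes a matrix $C$ with columns of norm at most 1 and a point $z^0\in[-1,1]^n$. Through a finite sequence of mean-zero updates, it outputs $z\in\{-1,1\}^n$ such that

$$\mathbb E\exp\big(w\cdot C(z-z^0)\big)\le e^{20\|w\|^2}\quad\text{for all }w.$$

In particular, $\mathbb Ez=z^0$ and $\operatorname{Var}(w\cdot Cz)\le40\|w\|^2$.

Apply the walk with $C=A/\mu$ and $z^0=2(\widehat x-\lfloor\widehat x\rfloor)-\mathbf 1$, and release $\lfloor\widehat x\rfloor+(z+\mathbf 1)/2$. This is a nonnegative integer vector with conditional mean $\widehat x$. If $q=A^\top w$, the conditional variance of the query $q$ is at most $10\mu^2\|w\|^2$. Choose $w$ attaining $V_x(q;\rho,M+10\mu^2)$ and apply the law of total variance. ∎
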